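\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gap}{\mathrm{Gap}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Rate-Optimal Changepoint Detection over Graphs\\ Is as Hard as Approximating the Sparsest Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of deciding, from one Gaussian observation per vertex, whether a signal on a graph is constant or changes across a cut of sparsity at most $\rho$. The generalized likelihood ratio statistic contains a sparsest cut program, but this says nothing about other tests. We give a reduction that applies to every test taking the graph as input. Suppose a test detects cuts of sparsity $\rho$ at $A$ times the minimax signal-to-noise ratio of the larger class of cuts of sparsity $K\rho$. We convert it into nonuniform circuits that approximate the sparsest cut value of $m$-vertex graphs within $O(K\log A)$, with overhead $m^{O(\log A)}$. If the test handles two clusters with separate amplitudes, the factor improves to $O(K)$, with overhead $m^{O(A^6)}$. Combined with the recently announced NP-hardness of approximating uniform sparsest cut within any constant, this has two consequences for every constant $K$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time test is rate optimal on all graphs. If 3-SAT on formulas of length $\ell$ needs circuits of size $2^{\ell^{\Omega(1)}}$, then with two clusters every polynomial-time test loses a power of the number of vertices. The hard graphs are connected, unweighted and of bounded degree.
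\end{abstract}

\section{Introduction}

A basic task in network surveillance is to decide whether noisy measurements at the vertices of a graph have a common mean, or whether the mean changes across some cut. Sharpnack, Rinaldo and Singh \cite{SRS12} modelled the change by a cut of sparsity at most $\rho$. They observed that the generalized likelihood ratio (GLR) statistic then contains the NP-hard sparsest cut program, and they replaced it by a spectral relaxation. In a sequel they left open whether some polynomial-time test reaches the critical signal-to-noise ratio (SNR) on every graph \cite[Section 4.A]{SRS16}.

The intractability of one statistic does not answer this question. A test outputs one bit, and it may succeed when the signal is far too weak for the cut to be located. It is also unclear how a reduction could use a test, since simulating the alternative requires knowing a sparse cut already. Finally, $\rho$ is a modelling parameter, rarely known to better than a constant factor. A convincing obstruction should not depend on its exact value.

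We therefore give the efficient test an advantage. It only has to detect cuts of sparsity $\rho$, while its competitor, a test with unlimited running time, has to detect all cuts of sparsity $K\rho$. We call the efficient test $(K,A)$-optimal if it needs at most $A$ times the SNR of its competitor. In this article we show that any such test can be used to approximate the sparsest cut on worst-case graphs. The link between detection and sparsest cut is thus a property of the testing problem itself.

{\bf Contributions.} (1) We show that an arbitrary $(K,A)$-optimal test can be compiled into a circuit that maps a graph to a quadratic form. The form is large on all suitably normalized sparse clusters, and has trace $O(A^6)$ when the graph has no sparse cut (Proposition~\ref{prop:form}). (2) For the model of \cite{SRS12}, a polynomial-time $(K,A)$-optimal test gives circuits of size $m^{O(\log A)}$ that approximate the sparsest cut value on $m$ vertices within $O(K\log A)$ (Theorem~\ref{thm:one}). (3) For signals with two clusters, the factor is $O(K)$ even when $A$ is a small power of $m$, and the size is $m^{O(A^6)}$ (Theorem~\ref{thm:two}). (4) Using the hardness result announced in \cite{OAI26} and worst-case assumptions on circuits for 3-SAT, we obtain statistical--computational gaps that survive every constant $K$. The gap is unbounded for one cluster and polynomial for two (Corollary~\ref{cor:gap}). Results (1)--(3) are unconditional.

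{\bf Related Work.} The statistical limits of structured normal means testing were developed in \cite{ABDL10,ACD11}. Tractable statistics for general graphs include the spectral scan \cite{SRS12}, the graph Fourier scan \cite{SRS16}, and, for clusters of bounded cut size, the Lov\'asz extended scan \cite{SKS13}. These papers prove near-optimality on particular families of graphs. In \cite{SRS16} it is also shown that $M$ disjoint sparse clusters of equal size that nearly cover the graph force an SNR of order $M^{1/4}$. This is the scale at which our construction works.

Computational lower bounds for detection usually rest on average-case assumptions, such as planted clique \cite{BR13,MW15} or a low-degree conjecture \cite{CPR26}. Worst-case assumptions have been used for sparse regression \cite{ZWJ14} and for learning \cite{BKST25}. We are not aware of an earlier lower bound for efficient changepoint tests that survives a constant-factor relaxation of the sparsity. For uniform sparsest cut, the algorithm of \cite{ARV09} achieves a factor $O(\sqrt{\log m})$, and NP-hardness of every constant factor was announced in the preprint \cite{OAI26}.

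Our proofs borrow several ideas. Packing many instances into one input is familiar from instance compression \cite{FS11,Dru15}. Passing from distributions to worst-case circuits by minimax and sampling follows \cite{Imp95,Adl78}. Section~\ref{sec:leaves} uses subspace enumeration \cite{Kol11,ABS15} and the flow-based cut improvement of \cite{AL08}.

\subsection{Problem Setup}

Let $G=(V,E)$ have $n$ vertices and edge weights $w$. For $\emptyset\ne C\subsetneq V$ with complement $\bar C$ and edge boundary $\partial C$, define
\[
\phi_G(C)=\frac{n\,w(\partial C)}{|C||\bar C|},\qquad \phi(G)=\min_C\phi_G(C),\qquad \Ccal(G,\rho)=\{C:\phi_G(C)\le\rho\}.
\]
We observe $y\sim N(\beta,I_n)$, having scaled the known noise level to one. The null hypothesis is $\beta=\mu\one$ with $\mu$ unknown. For $r\in\{1,2\}$, the alternative $\Theta_r(G,\rho,\eta)$ consists of the signals
\[
\beta=\mu\one+\sum_{a=1}^r\delta_a\one_{C_a},\qquad \|\beta-\bar\beta\|\ge\eta,
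\]
where $\mu,\delta_a\in\RR$, the sets $C_a\in\Ccal(G,\rho)$ are disjoint, $\sum_a|C_a|\le n/2$, and $\bar\beta$ is the projection of $\beta$ onto the constants. Since $\Ccal(G,\rho)$ is closed under complements, $r=1$ is the model of \cite{SRS12}. The case $r=2$ allows, for example, one elevated and one depressed region.

A test is a possibly randomized map $T(G,\rho,\eta,y)\in\{0,1\}$. Its risk and the critical SNR are
\[
R_r(T;G,\rho,\eta)=\sup_\mu\PP_{\mu\one}\{T=1\}+\sup_{\beta\in\Theta_r(G,\rho,\eta)}\PP_\beta\{T=0\},\qquad
\eta_r^*(G,\rho)=\inf\{\eta:\inf_TR_r(T;G,\rho,\eta)\le\tfrac12\}.
\]
In the next two definitions, $\rho$ and $\eta$ range over positive rationals with at most $n$ bits.

\begin{definition}
Let $K\ge1$ and $A\ge2$. A test is {\bf $(K,A)$-optimal} for $r$ clusters on $G$ if $R_r(T;G,\rho,\eta)\le1-1/A$ whenever $\Theta_r(G,\rho,\eta)$ is nonempty and $\eta\ge A\,\eta_r^*(G,K\rho)$.
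\end{definition}

This is a weak requirement. The test is told $\rho$ and $\eta$, and it only has to beat guessing by $1/A$. The requirement weakens further as $K$ or $A$ grows.

\begin{definition}
A test has {\bf complexity} $\tau\ge1$ on $n$-vertex graphs if, for all fixed values of $\rho$, $\eta$, $y$ and its internal randomness, the decision is computed from the adjacency matrix by a Boolean circuit with at most $\tau$ gates.
\end{definition}

A randomized algorithm that runs in time $n^{O(1)}$ and can query the binary digits of $y$ has complexity $n^{O(1)}$. With this definition there is no need to discretize the Gaussian model.

We write $\Gap(m,\Gamma)$ for the following problem. The input is a graph $H$ on $m\ge2$ vertices with integer weights in $[0,m^4]$. One must accept if $\phi(H)\le2m$ and reject if $\phi(H)\ge\Gamma m$. For $\Gamma\le m^2$ this captures the task of distinguishing $\phi\le t$ from $\phi\ge\Gamma t$ for arbitrary nonnegative rational weights. To see this, replace each weight $w$ by $\min\{\lceil mw/t\rceil,m^4\}$. Rounding up adds at most $m$ to any sparsity, and a cut containing a truncated edge has sparsity at least $4m^3$.

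{\bf Notation.} The letter $c$ denotes absolute constants and $[N]=\{1,\dots,N\}$. An \emph{expander} is a simple graph in which each set $S$ of at most half the vertices has at least $|S|$ boundary edges. Fix an absolute constant $\Delta$ such that expanders of maximum degree below $\Delta$ exist on every number of vertices. Let $\Gcal$ be the class of connected, simple, unweighted graphs of maximum degree at most $\Delta$. We only run tests on graphs in $\Gcal$.

\section{Methods}\label{sec:methods}

We place many sparsest cut instances side by side, most of them without a sparse cut. An unrestricted test knows which these are and spends a single degree of freedom on each. A competing test has a limited budget, because after smoothing its gradient has norm at most one. It cannot be sensitive to many directions in every instance, so its sensitivity to a given instance carries information about the cuts of that instance.

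Fix an integer $N\ge2$ and positive integers $K,A,h\le N^4$ with $A\ge2$. A \emph{block} is a graph on $[N]$ with integer weights in $[0,N^4]$. A block $X$ is \emph{rigid} if $\phi(X)\ge L$, where $L=100Kh$. Set
\begin{equation}\label{eq:param}
M=(64AN)^4,\qquad n_1=MN,\qquad B=2n_1^2N^4,\qquad \rho=\frac{3hn_1}{B},\qquad \eta=8AM^{1/4}.
\end{equation}
Note that $B\ge n_1L$.

Given blocks $\Xb=(X_1,\dots,X_M)$, we build a graph $G(\Xb)$ on $n=n_1B\le N^c$ vertices. Call the $n_1$ vertices of the disjoint union of the blocks \emph{sites}. Let $w(x,x')$ be the weight between two sites, which is zero if they lie in different blocks. Replace each site by a \emph{cloud}, a copy of a fixed expander on $B$ vertices of maximum degree below $\Delta$. Join the clouds of distinct sites $x,x'$ by a matching with $1+n_1w(x,x')$ edges. Each cloud reserves $1+n_1N^4$ of its vertices for each other cloud, so every vertex meets at most one edge leaving its cloud. Then $G(\Xb)\in\Gcal$, and its adjacency matrix is computed from $\Xb$ with $N^c$ gates.

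\begin{lemma}\label{lem:graph}
Let $G=G(\Xb)$ and $r\in\{1,2\}$.
\begin{enumerate}
\item[(a)] If a nonempty set $S$ of at most $n_1/2$ sites satisfies $w(\partial S)\le h|S|$, then the union of its clouds belongs to $\Ccal(G,\rho)$.
\item[(b)] If at most $M/N$ blocks are not rigid, then $\eta_r^*(G,K\rho)\le8M^{1/4}$.
\end{enumerate}
\end{lemma}

The proof, a $\chi^2$ calculation, is in the appendix. Part (b) needs no information about the blocks that are not rigid. In particular, they may have any number of sparse cuts. This is what lets us start from arbitrary sparsest cut instances.

Now fix real amplitudes $\delta_1,\dots,\delta_r$. A \emph{pattern} of a block $X$ is a vector $s=\sum_{a\le r}\delta_a\one_{S_a}\in\RR^N$, where the sets $S_a$ are nonempty and disjoint, and
\[
w_X(\partial S_a)\le h|S_a|\quad(a\le r),\qquad \tfrac18\le\|s\|^2\le1.
\]

\begin{proposition}\label{prop:form}
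Let $T$ be $(K,A)$-optimal for $r$ clusters, with complexity $\tau$, on the graphs in $\Gcal$ with $n_1B$ vertices. Put $D=2^{31}A^6$. For every choice of amplitudes there is a circuit with at most $N^c\tau$ gates that maps each block $X$ to a rational positive semidefinite matrix $\Sigma(X)$ such that
\begin{enumerate}
\item[(i)] $\tr\Sigma(X)\le D$ if $X$ is rigid;
\item[(ii)] $s^\top\Sigma(X)s\ge1$ for every pattern $s$ of $X$.
\end{enumerate}
\end{proposition}

\begin{proof}
If no block is rigid take $\Sigma=8I$, and if no block has a pattern take $\Sigma=0$. We exclude these cases from now on.

\emph{Step 1: probes.} Let $\Lambda:\RR^{n_1}\to\RR^n$ be the isometry that puts the value $z_x/\sqrt B$ on each vertex in the cloud of $x$. Let $\xi,\xi'\sim N(0,\frac12I_{n_1})$, and let $\zeta$ be standard Gaussian on the orthogonal complement of the range of $\Lambda$, all independent. Define
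\[
F(\Xb,z)=\EE\,T\big(G(\Xb),\rho,\eta,\Lambda(z+\xi')+\zeta\big).
\]
Then $\EE F(\Xb,z+\xi)$ is the rejection probability of $T$ when the mean is $\Lambda z$. Differentiating the Gaussian density gives
\begin{equation}\label{eq:grad}
\nabla F(\Xb,z)=2\,\EE\Big[\xi'\,T\big(G(\Xb),\rho,\eta,\Lambda(z+\xi')+\zeta\big)\Big].
\end{equation}
For a unit vector $g$ we have $\langle g,\nabla F\rangle\le2\EE\langle g,\xi'\rangle_+=\pi^{-1/2}$. Hence $\|\nabla F\|\le1$ everywhere.

Write $\nabla_iF\in\RR^N$ for the part of the gradient in block $i$. A \emph{probe} is a triple $\omega=(i,(X_j)_{j\ne i},z)$ with $i\in[M]$ and $z\in\RR^{n_1}$. It assigns to a block $X$ the vector
\[
v_\omega(X)=\sqrt M\,\nabla_iF\big((X_1,\dots,X_{i-1},X,X_{i+1},\dots,X_M),z\big),\qquad\|v_\omega(X)\|\le\sqrt M.
\]

\emph{Step 2: probes that work on average.} Let $Q$ be any distribution on rigid blocks, and let $P$ be any distribution on pairs $(X,s)$ with $s$ a pattern of $X$. Put $\kappa=2^{-28}A^{-6}$. We construct a random probe $\omega$, independent of $X$ and $s$, such that
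\begin{equation}\label{eq:avg}
\EE_\omega\EE_{X\sim Q}\|v_\omega(X)\|^2\le2,\qquad \EE_\omega\EE_{(X,s)\sim P}\langle v_\omega(X),s\rangle^2\ge\kappa.
\end{equation}

Let $k=32\eta^2=2048A^2\sqrt M=M/(2N^2)$. Independently for each $j\in[M]$, with probability $k/M$ call $j$ \emph{active} and draw $(X_j,s_j)\sim P$. Otherwise draw $X_j\sim Q$ and set $s_j=0$. Let $\theta=(s_1,\dots,s_M)\in\RR^{n_1}$.

By Chebyshev's inequality, the number of active blocks lies in $[k/2,2k]$ except with probability $4/k\le1/(4A)$. Suppose that it does. Since $2k\le M/N$, Lemma~\ref{lem:graph}(b) gives $\eta\ge A\eta_r^*(G(\Xb),K\rho)$. The active blocks contain at most $n_1/2$ sites. For each $a$, Lemma~\ref{lem:graph}(a) applies to the union of the sets $S_a$ over the active blocks. Moreover $\|\theta\|^2\ge k/16=2\eta^2$, and centering a vector supported on at most half the coordinates removes at most half of its squared norm. Thus $\Lambda\theta\in\Theta_r(G(\Xb),\rho,\eta)$, and the rejection probability at $\Lambda\theta$ exceeds that at $0$ by at least $1/A$.

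Outside this event the difference is at least $-1$. With $u$ uniform on $[0,1]$, we obtain
\begin{equation}\label{eq:interp}
\EE\langle\nabla F(\Xb,u\theta+\xi),\theta\rangle=\EE\big[F(\Xb,\theta+\xi)-F(\Xb,\xi)\big]\ge\Big(1-\frac1{4A}\Big)\frac1A-\frac1{4A}\ge\frac1{2A}.
\end{equation}

Let $i$ be uniform on $[M]$, let $\theta^{-i}$ be $\theta$ with block $i$ set to zero, and take
\[
\omega=\big(i,(X_j)_{j\ne i},u\theta^{-i}+\xi\big).
\]
The probe is independent of $(X_i,s_i)$ and of whether $i$ is active. If $i$ is inactive then $\theta=\theta^{-i}$, so
\[
1\ge\EE\|\nabla F(\Xb,u\theta+\xi)\|^2=M\,\EE\|\nabla_iF(\Xb,u\theta+\xi)\|^2\ge\Big(1-\frac kM\Big)\EE_\omega\EE_Q\|v_\omega(X)\|^2.
\]
This is the first half of \eqref{eq:avg}.

The left side of \eqref{eq:interp} equals $k\,\EE[\langle\nabla_iF(\Xb,u\theta+\xi),s_i\rangle\mid i\text{ active}]$. Here the argument of $F$ in block $i$ has conditional law $N(us_i,\frac12I)$, whereas in the probe it has law $N(0,\frac12I)$. The likelihood ratio between these laws has second moment $\exp(2u^2\|s_i\|^2)\le e^2$. By Cauchy--Schwarz,
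\[
\frac1{2A}\le\frac{ek}{\sqrt M}\Big(\EE_\omega\EE_P\langle v_\omega(X),s\rangle^2\Big)^{1/2}.
\]
Since $k/\sqrt M=2048A^2$ and $4096e<2^{14}$, the second half follows.

\emph{Step 3: probes that work on all blocks.} To each probe associate the vector with one coordinate $2-\|v_\omega(X)\|^2$ for each rigid $X$, and one coordinate $\langle v_\omega(X),s\rangle^2-\kappa$ for each block $X$ and pattern $s$ of $X$. These vectors form a bounded set in a finite-dimensional space.

Their closed convex hull meets the nonnegative orthant. Otherwise, separation would give a probability distribution on the coordinates under which every probe has negative average. Let $Q$ and $P$ be its conditional distributions on the two kinds of coordinates, chosen arbitrarily if one kind has probability zero. This contradicts \eqref{eq:avg}.

Hence a single finitely supported distribution on probes satisfies
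\begin{equation}\label{eq:all}
\EE_\omega\|v_\omega(X)\|^2\le2+\kappa/8\ \text{ for all rigid }X,\qquad
\EE_\omega\langle v_\omega(X),s\rangle^2\ge7\kappa/8\ \text{ for all patterns $s$ of all }X.
\end{equation}
The matrix $(2/\kappa)\EE_\omega v_\omega(X)v_\omega(X)^\top$ therefore satisfies (i) and (ii) with room to spare. To obtain a circuit, we replace the expectations here and in \eqref{eq:grad} by averages over $N^c$ fixed samples. The appendix gives the details.
\end{proof}

\section{Theoretical Analysis}

We now state the two reductions. Their proofs, in Section~\ref{sec:models}, apply Proposition~\ref{prop:form} to two kinds of blocks. In both theorems $m,K,A$ are integers with $1\le K\le m$ and $2\le A\le m$.

\begin{theorem}\label{thm:one}
Suppose that a test is $(K,A)$-optimal for one cluster, with complexity $\tau$, on the graphs in $\Gcal$ having between $m$ and $m^{c\log A}$ vertices. Then $\Gap(m,cK\log A)$ is solved by a circuit of size $m^{c\log A}\tau$.
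\end{theorem}

\begin{theorem}\label{thm:two}
Suppose that a test is $(K,A)$-optimal for two clusters, with complexity $\tau$, on the graphs in $\Gcal$ having between $m$ and $m^c$ vertices. Then $\Gap(m,800K)$ is solved by a circuit of size $m^c\tau+m^{cA^6}$.
\end{theorem}

Every cluster used in the reductions is a union of clouds, so both it and its complement induce connected subgraphs. The theorems therefore also hold for tests that only have power against such clusters.

In this literature, a test is usually called near-optimal if it loses only logarithmic factors. A test with this property on all graphs would have a striking algorithmic consequence.

\begin{corollary}\label{cor:polylog}
Let $K$ and $p>0$ be constants. If a test of polynomial complexity is $(K,(\log n)^p)$-optimal for one cluster on all large graphs in $\Gcal$, then $\Gap(m,O(\log\log m))$ has circuits of size $m^{O(\log\log m)}$.
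\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:one} with $A=\lceil(\log m)^{2p}\rceil$. For large $m$, every $n\le m^{c\log A}$ satisfies $(\log n)^p\le A$.
\end{proof}

This should be compared with the factor $O(\sqrt{\log m})$ of \cite{ARV09}. To obtain impossibility results we use the following statement.
\begin{quote}
{\bf (SC)} For every constant $\Gamma>1$ there is a polynomial-time map from 3-CNF formulas to pairs $(H,t)$, where $H$ has nonnegative rational weights and $t>0$, such that $\phi(H)\le t$ if the formula is satisfiable and $\phi(H)\ge\Gamma t$ otherwise.
\end{quote}
This is the main theorem of the preprint \cite{OAI26} in gap form; see also \cite[Lemma 3]{Bon26}. We have not checked its proof, so we list it as an explicit hypothesis.

\begin{corollary}\label{cor:gap}
Assume {\rm(SC)} and fix any $K\ge1$.
\begin{enumerate}
\item[(a)] Suppose $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every test $T$ of polynomial complexity there is a sequence $(G,\rho,\eta)$, with $G\in\Gcal$, $n\to\infty$ and nonempty alternatives, along which
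\[
\frac{\eta}{\eta_1^*(G,K\rho)}\to\infty\qquad\text{and}\qquad R_1(T;G,\rho,\eta)\to1.
\]
\item[(b)] Suppose that, for some $a>0$, 3-SAT on formulas of length $\ell$ has no circuit family of size $O(2^{\ell^a})$. Then there is $\gamma=\gamma(K,a)>0$ such that every test $T$ of complexity $O(2^{n^\gamma})$ admits a sequence of the same kind along which
\[
\eta\ge n^\gamma\,\eta_2^*(G,K\rho)\qquad\text{and}\qquad R_2(T;G,\rho,\eta)\ge1-n^{-\gamma}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We may round $K$ up to an integer.

(a) Fix an integer $A\ge2$. If $T$ were $(K,A)$-optimal on all large graphs in $\Gcal$, Theorem~\ref{thm:one} would give polynomial-size circuits for a constant gap, and hence for 3-SAT. So for each $A$ optimality fails on arbitrarily large graphs. Now let $A\to\infty$.

(b) With $\Gamma=800K$, the map in (SC) produces graphs on $m\le\ell^b$ vertices for some $b=b(K)$. Suppose $T$ is $(K,n^\gamma)$-optimal on all large graphs in $\Gcal$, where $c\gamma<1$. Theorem~\ref{thm:two} with $A=\lceil m^{c\gamma}\rceil$ gives circuits of size $O(2^{m^{7c\gamma}})$. Using one for each $m\le\ell^b$ contradicts the assumption once $7bc\gamma<a$.
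\end{proof}

Thus an efficient test can be no better than guessing at an SNR where an unrestricted test succeeds against a much larger alternative. There is also a route to part (a) that does not use \cite{OAI26}. Its proof is in the appendix.

\begin{corollary}\label{cor:sse}
The conclusion of Corollary~\ref{cor:gap}(a) holds for every $K$ if the Small-Set Expansion Hypothesis holds and $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$.
\end{corollary}

\section{Specific Graph Models}\label{sec:models}

Throughout this section $H$ is an instance of the gap problem. When $\phi(H)\le2m$, we let $C$ be the smaller side of a cut with $\phi_H(C)\le2m$, and we put $b=|C|\le m/2$. The circuits do not know $b$. They try every value and accept if some trial accepts.

\subsection{Kronecker Graphs}

The Cartesian product of graphs, called the Kronecker product in \cite{SRS12}, turns one sparse cut into many disjoint sparse clusters. It does not lower the minimum sparsity, a known fact \cite{HT04} whose proof we recall.

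\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $j=O(\log A)$ be the least integer with $2^j>D$. Let $X$ be the graph on $[m]^{2j}$ in which every axis-parallel line carries a copy of $H$. Put $N=m^{2j}$, $h=2mj$ and $\Gamma=200Kj$, so that $L=\Gamma m$. Let $\Sigma_b$ be the circuit of Proposition~\ref{prop:form} for $r=1$ and $\delta_1=(b(m-b))^{-j/2}$. Trial $b$ accepts if $\tr\Sigma_b(X)>D$.

Suppose $\phi(H)\ge L$, and let $S\subseteq[m]^{2j}$. On each line, the cut weight of $S$ is at least $Lm$ times the variance of $\one_S$ on that line. There are $N/m$ lines in each direction. The Efron--Stein inequality for the uniform measure gives
\[
w_X(\partial S)\ge LN\sum_{i=1}^{2j}\EE\,\mathrm{Var}_i(\one_S)\ge LN\,\mathrm{Var}(\one_S)=L\frac{|S||\bar S|}N.
\]
So $X$ is rigid, and every trial rejects.

Suppose $\phi(H)\le2m$. Consider the product sets with $j$ factors equal to $C$ and $j$ factors equal to $\bar C$. There are $\binom{2j}j\ge2^j$ of them. They are disjoint, each has size $(b(m-b))^j$, and each satisfies
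\[
\frac{w_X(\partial S)}{|S|}=j\,w_H(\partial C)\Big(\frac1b+\frac1{m-b}\Big)=j\,\phi_H(C)\le h.
\]
They give at least $2^j$ orthonormal patterns. Hence $\tr\Sigma_b(X)\ge2^j>D$, and trial $b$ accepts.
\end{proof}

\subsection{Graphs with Pendant Leaves}\label{sec:leaves}

Without products, a graph with a sparse cut may still receive a form of small trace. Property (ii) then guarantees only a correlation of order $D^{-1/2}$ between the cut and the leading eigenspace. When $A$ is large, this is too weak to find the cut. We overcome this by attaching leaves, which make all small perturbations of the cut into patterns. A weak correlation can be cancelled by such a perturbation, so the correlation must in fact be strong.

The next lemma, proved in the appendix, makes this precise. For $\emptyset\ne C\subset[m]$ with $|C|=b$, and $\epsilon>0$, put $p=b/m$ and
\[
\Fcal=\Big\{f\in[0,1]^m:\ \sum_xf_x=b,\ \ \|f-\one_C\|_1\le2\epsilon b\Big\}.
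\]
A \emph{level set} of a subspace $U\subseteq\RR^m$ is a set $\{x:v_x>t\}$ with $v\in U$ and $t\in\RR$.

\begin{lemma}\label{lem:level}
For every subspace $U$, either some $f\in\Fcal$ has $f-p\one\perp U$, or some level set $Y$ of $U$ satisfies $|C\cap Y|-p|Y|>\epsilon b$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Put $h=8m$, so that $L=800Km$. Let $\epsilon=2m/L$ and $q=12mD$. Form $X$ by multiplying the weights of $H$ by $q$ and attaching $q-1$ leaves to each vertex, by edges of weight $L$. Thus $X$ consists of $m$ stars and is a block on $N=mq\le m^c$ vertices. For $g\in\RR^m$, let $g^\uparrow\in\RR^N$ equal $g_x$ on the star of $x$.

\emph{The circuit.} In trial $b$, put $p=b/m$ and $\delta=(2qb)^{-1/2}$. Let $\Sigma=\Sigma(X)$ be given by Proposition~\ref{prop:form} with $r=2$, $\delta_1=\delta(1-p)$ and $\delta_2=-\delta p$. Accept if $\tr\Sigma>D$.

Otherwise, define $\Sigma'$ on $\RR^m$ by $g^\top\Sigma'g=(g^\uparrow)^\top\Sigma g^\uparrow/q$. Its trace is at most $D$, so at most $8D$ of its eigenvalues exceed $1/8$. By approximate diagonalization, compute in polynomial time a rational matrix of rank at most $8D$ within $1/4$ of $\Sigma'$ in operator norm. Its row space $U$ satisfies
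\begin{equation}\label{eq:U}
\dim U\le8D,\qquad g^\top\Sigma'g\le\tfrac14\|g\|^2\quad\text{for }g\perp U.
\end{equation}
The level sets of $U$ have VC dimension at most $8D+1$, so they have at most $(m+1)^{8D+1}$ distinct traces on any set of vertices. List them by adding one vertex at a time and checking both extensions of each trace by linear programming. For each level set $Y$, compute
\begin{equation}\label{eq:flow}
\min_{S\subseteq[m]}\Big\{w_H(\partial S)-L\Big(|S\cap Y|-\frac{|S||Y|}m\Big)\Big\}.
\end{equation}
The objective is a cut function plus a linear term, so this is one minimum cut computation. Accept if any of these minima is negative. The total size is $m^c\tau+m^{cA^6}$.

\emph{The case $\phi(H)\ge L$.} Let $S$ be a set of vertices of $X$, and let $S'$ be the union of the stars whose centers lie in $S$. Then
\[
w_X(\partial S)\ge L\frac{|S'|(N-|S'|)}N+L|S\triangle S'|\ge L\frac{|S|(N-|S|)}N,
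\]
because $x\mapsto x(N-x)/N$ is $1$-Lipschitz on $[0,N]$. So $X$ is rigid and $\tr\Sigma\le D$. For $S,Y\subseteq[m]$ we have $|S\cap Y|-|S||Y|/m\le|S|(m-|S|)/m$, so \eqref{eq:flow} is nonnegative. Every trial rejects.

\emph{The case $\phi(H)\le2m$.} Here $w_H(\partial C)\le2mb=L\epsilon b$. Consider trial $b$, and assume $\tr\Sigma\le D$, since otherwise it accepts. If the second alternative of Lemma~\ref{lem:level} holds, then $S=C$ makes \eqref{eq:flow} negative and the trial accepts. It remains to rule out the first alternative.

Suppose $f\in\Fcal$ and $f-p\one\perp U$. We round $f$ to a random set $S$ of vertices of $X$. Put the center of star $x$ in $S$ exactly when $x\in C$. Independently in each star, choose $\lfloor(q-1)|f_x-\one_C(x)|\rfloor$ leaves uniformly at random and put them on the side opposite to the center. The other leaves follow the center.

The number of vertices of $S$ in star $x$ is within $2$ of $qf_x$. Therefore, for every outcome,
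\[
\big||S|-qb\big|\le2m\le qb/4,\qquad w_X(\partial S)\le q\,w_H(\partial C)+Lq\|f-\one_C\|_1\le6mqb.
\]
Both $S$ and $\bar S$ have at least $3qb/4$ vertices, so the boundary of each is at most $h$ times its size. Also
\[
\|\one_S-p\one\|^2=qb(1-p)+(1-2p)(|S|-qb)\in[qb/4,\,5qb/4].
\]
It follows that $s=\delta(\one_S-p\one)=\delta_1\one_S+\delta_2\one_{\bar S}$ is always a pattern, and so $s^\top\Sigma s\ge1$.

Now write $s=\delta(f-p\one)^\uparrow+\delta e$, where $e=\one_S-f^\uparrow$. The vector $\EE e$ has entries of magnitude at most $1$ at the centers and $1/(q-1)$ at the leaves, so $\|\EE e\|^2\le2m$. The indicator of a uniform subset of fixed size has covariance at most $I$, and the stars are independent. Hence $\EE ee^\top\preceq3mI$ and $\EE e^\top\Sigma e\le3mD$. Using \eqref{eq:U} and $\|f-p\one\|^2\le\|f\|^2\le b$, we get
\[
\EE s^\top\Sigma s\le2\delta^2\cdot\frac{qb}4+2\delta^2\cdot3mD\le\frac14+\frac{3mD}q=\frac12,
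\]
a contradiction.
\end{proof}

\section{Discussion}

The spectral scan statistic was introduced because the GLR statistic contains a sparsest cut problem. We have shown that, under nonuniform reductions, every test that is rate optimal on all graphs must approximate that problem. Under the hypotheses of Corollary~\ref{cor:gap}(a) or Corollary~\ref{cor:sse}, this answers the question of \cite{SRS16} in the negative, and no constant relaxation of the sparsity changes the answer. Optimality theorems for efficient tests must therefore restrict the graphs, or allow a growing loss in the sparsity or in the SNR.

The results have two limitations. First, for one cluster we prove an unbounded gap but not a polynomial one. A single cluster that fills a constant fraction of a block shifts the block mean, which is easy to see. The products of Section~4.1 make the clusters thinner at the cost of the factor $\log A$, while two clusters can cancel the mean exactly. By Proposition~\ref{prop:form}, a polynomial gap for one cluster would follow if polynomial-size circuits could not distinguish rigid blocks from blocks with $N^{\Omega(1)}$ disjoint sets of equal size satisfying $w(\partial S)\le h|S|$.

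Second, the hardness lies in reading the graph. With unlimited preprocessing, our instances are handled by the $\chi^2$ test of Lemma~\ref{lem:graph}. We do not know whether a gap that survives every constant $K$ persists under such preprocessing.

\section{Appendix}

\subsection{Proofs in Section 2}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
(a) The union of the clouds has $n_1w(\partial S)+|S|(n_1-|S|)$ boundary edges. Its sparsity is
\[
\frac{n_1}B\Big(\frac{n_1w(\partial S)}{|S|(n_1-|S|)}+1\Big)\le\frac{n_1}B(2h+1)\le\rho.
\]

(b) Let $W\subseteq\RR^n$ be the space of vectors that are constant on each cloud, and also constant on the union of the clouds of each rigid block. Then $\one\in W$ and $\dim W\le M+(M/N)N=2M$.

Let $C\in\Ccal(G,K\rho)$, so that $|\partial C|\le K\rho|C|$. Let $C^\circ$ be the union of the clouds in which $C$ has a strict majority. Since clouds are expanders, at least $|C\triangle C^\circ|$ edges of $\partial C$ lie inside clouds. Each vertex has at most one edge leaving its cloud. Therefore
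\[
|C\triangle C^\circ|\le|\partial C|,\qquad|\partial C^\circ|\le|\partial C|.
\]
If $S_i$ is the set of sites of $C^\circ$ in block $i$, rigidity gives
\[
\dist(\one_{C^\circ},W)^2=B\sum_{i\text{ rigid}}\frac{|S_i|(N-|S_i|)}N\le\frac{B|\partial C^\circ|}{n_1L}.
\]
Since $B\ge n_1L$, the triangle inequality yields
\[
\dist(\one_C,W)^2\le\frac{4B|\partial C|}{n_1L}\le\frac{12Kh}L|C|\le\frac{|C|}8.
\]

Now let $\beta\in\Theta_r(G,K\rho,8M^{1/4})$ and put $\mathcal E=\sum_a\delta_a^2|C_a|$. As $r\le2$, we have $\dist(\beta,W)^2\le\mathcal E/4$. As $\sum_a|C_a|\le n/2$, we have $\|\beta-\bar\beta\|^2\ge\mathcal E/2$. Let $\Pi$ be the projection onto $W\cap\one^\perp$, of rank $d\le2M$. Then
\[
\lambda:=\|\Pi\beta\|^2=\|\beta-\bar\beta\|^2-\dist(\beta,W)^2\ge\tfrac12\|\beta-\bar\beta\|^2\ge32\sqrt M.
\]
The statistic $\|\Pi y\|^2$ has mean $d+\lambda$ and variance $2d+4\lambda$, with $\lambda=0$ under the null. Reject when it exceeds $d+16\sqrt M$. By Chebyshev's inequality the two error probabilities are at most $1/64$ and $1/64+1/(2\sqrt M)$. Their sum is below $1/2$.
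\end{proof}

\begin{proof}[Supplement to the proof of Proposition~\ref{prop:form}]
There are at most $(N^4+1)^{N^2}$ blocks, each with at most $3^N$ patterns. The random variables in \eqref{eq:all} lie in $[0,M]$, and both $M$ and $1/\kappa$ are at most $N^c$. By Hoeffding's inequality and a union bound, there are probes $\omega_1,\dots,\omega_J$, with $J\le N^c$, whose empirical averages are within $\kappa/8$ of all the expectations in \eqref{eq:all}.

Fix one of these probes. By \eqref{eq:grad}, $v_\omega(X)$ is the expectation of $2\sqrt M\,\xi'_i\,T$, where $\xi_i'$ is the part of $\xi'$ in the block of the probe. The coordinates of this vector are sub-Gaussian at scale $O(\sqrt M)$. A second union bound over all blocks gives $N^c$ fixed draws of $\xi'$, $\zeta$ and the randomness of $T$ whose empirical average $\hat v_\omega(X)$ satisfies
\[
\|\hat v_\omega(X)-v_\omega(X)\|\le\frac{\kappa}{12\sqrt M}\qquad\text{for every block }X.
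\]
We may arrange that this still holds after the coefficients $2\sqrt M\xi_i'$ are rounded to dyadic rationals with $N^c$ bits. Replacing $v_\omega$ by $\hat v_\omega$ changes $\|v_\omega(X)\|^2$ and $\langle v_\omega(X),s\rangle^2$ by at most $\kappa/4$.

In each draw, the data vector $\Lambda(z+\xi')+\zeta$, the parameters $\rho,\eta$ and the randomness of $T$ are fixed and do not depend on $X$. The decision of $T$ is therefore computed from $X$ with $\tau+N^c$ gates. Set
\[
\Sigma(X)=\frac2{\kappa J}\sum_{j=1}^J\hat v_{\omega_j}(X)\hat v_{\omega_j}(X)^\top.
\]
This matrix is computed with $N^c\tau$ gates. For rigid $X$ its trace is at most $8/\kappa=D$. For each pattern $s$ of $X$ we have $s^\top\Sigma(X)s\ge(2/\kappa)(7\kappa/8-\kappa/8-\kappa/4)=1$.
\end{proof}

\subsection{Proofs in Section 3}

\begin{proof}[Proof of Corollary~\ref{cor:sse}]
We use the Small-Set Expansion Hypothesis only through the following consequence, due to \cite{RST12}; see \cite{APW12} for the form with uniform vertex weights. For every constant $\Gamma$, given a weighted graph on $m$ vertices and $t>0$, it is NP-hard to distinguish between:
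\begin{itemize}
\item[(yes)] some bisection has cut weight at most $tm$;
\item[(no)] every set with between $m/10$ and $9m/10$ vertices has cut weight at least $\Gamma tm$.
\end{itemize}

In the yes case, deleting any set $Z$ of fewer than $m/10$ vertices leaves at least $2m/5$ vertices on each side of the bisection. The remaining graph has $\phi\le5t$.

In the no case, start with $Z=\emptyset$. While $|Z|<m/10$ and the remaining graph has a cut of sparsity below $\Gamma t$, move the smaller side of that cut into $Z$. After each step $w(\partial Z)<\Gamma t|Z|$ and $|Z|\le m/10+m/2$. So $|Z|$ never reaches $m/10$, and the process stops with a remaining graph that has $\phi\ge\Gamma t$.

Suppose a test of polynomial complexity is $(K,A)$-optimal for one cluster on all large graphs in $\Gcal$, with $K$ and $A$ constant. For $\Gamma$ large enough, Theorem~\ref{thm:one} gives polynomial-size circuits that distinguish $\phi\le5t$ from $\phi\ge\Gamma t$. The set $Z$ is then a certificate for the no case that these circuits verify, so $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Hence optimality fails for every $A$, and we conclude as in Corollary~\ref{cor:gap}(a).
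\end{proof}

\subsection{Proofs in Section 4}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Suppose both alternatives fail. The projection of $\Fcal-p\one$ onto $U$ is compact and convex and misses the origin. So some $v\in U$ satisfies $\langle v,f-p\one\rangle>0$ for all $f\in\Fcal$.

Order the vertices by decreasing $v$, and start from $f=\one_C$. Continuously move mass from the first vertex with $f_x>0$ to the last vertex with $f_x<1$. Stop when a total of $\epsilon b$ has been moved, or when the former vertex no longer strictly precedes the latter. The donor only moves forward in the order, and the recipient only moves backward. The final $f$ belongs to $\Fcal$.

Let $Y=Y_t=\{x:v_x>t\}$, which is an initial segment of the order, and write $f(Y)=\sum_{x\in Y}f_x$. We claim that $f(Y)\le p|Y|$. This is clear if $f$ vanishes on $Y$. If $f$ equals $1$ everywhere outside $Y$, then $f(Y)=b-(m-|Y|)\le p|Y|$. In the remaining case the donor was always inside $Y$, the recipient was always outside, and the full amount was moved. Then $f(Y)=|C\cap Y|-\epsilon b\le p|Y|$, because the second alternative fails.

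Since the entries of $f-p\one$ sum to zero,
\[
\langle v,f-p\one\rangle=\int_\RR\big(f(Y_t)-p|Y_t|\big)\,dt\le0,
\]
which contradicts the choice of $v$.
\end{proof}

\end{document}
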